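\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newenvironment{definition}[1][Definition]{\medskip\noindent\textbf{#1.} }{\medskip}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Identification of Functional Form in the Random Utility Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random expected utility and additive random utility are identified as long as every agent is assumed to obey the model. We characterize when this assumption can be dropped, both in these models and in almost every smooth monotone random coefficient model. We first describe every distribution over preferences that generates the same choice probabilities as the model. We then show that the representation is unique if and only if no part of the distribution of coefficients can be spread along Lipschitz curves. This condition does not depend on the utility function. When the coefficients have a continuous density, the same data are generated by a population in which nobody obeys the model.
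\end{abstract}

\maketitle

\section{Introduction}
Theories of preference are about individuals, while stochastic choice data are often about populations. Identification theorems usually close this gap by assumption. If every agent maximizes expected utility, then choices over lotteries reveal the distribution of risk attitudes \citep{gp}. If every agent has quasi-linear utility, then choices over priced goods reveal the distribution of valuations \citep{yk}. Neither result says whether the agents actually obey the theory. An analyst whose data fit the model perfectly would like to know if some other population could have produced them.

With finitely many alternatives, \citet{turansick} settles this question. The distribution of preferences is unique unless two preferences in its support branch, meaning that they share a contour set and disagree both above and below it. He leaves infinite domains open and names lotteries and price-indexed bundles as cases of interest. His theorem suggests an optimistic answer. Different expected utility preferences never share a nontrivial contour set, and neither do different quasi-linear preferences, so there is no branching in either model. However, \citet{lin20} gives an example of a random expected utility with a second representation. Branching therefore cannot be the only source of non-uniqueness on a continuum.

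In this paper we find the other source and show that, in these models, there are no more. We work with a class of random coefficient models that we call regular. It contains expected utility with any finite number of prizes, quasi-linear utility with any finite number of goods, and almost every smooth monotone specification with finitely many parameters. The distribution of coefficients is arbitrary. We ask nothing of competing representations beyond completeness and transitivity.

Our first result describes the entire identified set. In any representation, each agent borrows each of her indifference curves from some type in the model, but the type she borrows from may slide continuously as she becomes better off. Such a population matches the data exactly when two conditions hold. The borrowed types have the original distribution at every level of utility, and the agents who are at a given type slide, on average, in no direction.

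Our second and main result characterizes uniqueness. The representation is unique if and only if the distribution of coefficients dominates no nonzero mixture of measures spread along Lipschitz curves. The utility function does not appear in this condition. Models with finitely or countably many types always satisfy it, so in these models aggregate data prove that almost every individual obeys the theory. With one random coefficient, uniqueness fails exactly when its distribution function has slope bounded away from zero on some interval. In contrast to the finite case, uniqueness is not determined by the support of the distribution, or even by its null sets.

Our third result measures how many agents can violate the theory without leaving a trace in the data. We give bounds for every regular model. We find the exact share for quasi-linear utility and for one atomless random coefficient. In every regular model, the share is one when the coefficients have a continuous density. For instance, logit and probit demand systems, observed at all prices and incomes, are generated by populations in which every consumer has income effects.

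After a review of the literature, Section 2 sets up the model and gives an example built on the Allais paradox. Section 3 contains the three results, and Section 4 discusses their use and their limits. Proofs are collected in the appendix.

\subsection{Related Literature}
The random utility model is due to \citet{bm}. \citet{falmagne} shows that choice probabilities reveal the distribution of each alternative's contour set and nothing more (see also \citealp{bp}). \citet{fiorini} reads this information as a flow whose paths are preferences. Starting from the example of \citet{fishburn}, \citet{turansick} characterizes when the flow has only one decomposition into paths. \citet{ct} describe observational equivalence through exchanges of segments between preferences, and \citet{suleymanov} selects a unique representation with a conditional independence assumption. These papers treat finite sets of alternatives. We take from them both our question and the view of a preference as a path.

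On infinite domains, the literature mostly studies uniqueness within a class of preferences. Examples include \citet{it}, \citet{gp}, and \citet{yk}. Most recently, \citet{lin26} shows that random disappointment aversion is identified within its class and that random weighted utility is not once there are four prizes. Work on the integrability of discrete choice, such as \citet{mcfadden} and \citet{bhattacharya}, asks when some population without income effects generates the data. We ask when every population that generates the data has this property.

The closest earlier result is the second example of \citet{lin20}. He shows that, with three prizes, the uniform distribution over expected utility preferences is observationally equivalent to a random weighted utility in which no agent satisfies independence. The discovery that this can happen is his. To our knowledge, there is no earlier characterization of when it happens and no description of the resulting identified set.

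Our tools have counterparts in analysis. The decomposition of a continuous flow into curves goes back to \citet{smirnov}. Measures on curves that are dominated on average by a given measure are known as plans with bounded barycenter. Their duality with weight functions is studied by \citet{ads} and \citet{hkmm}. The equivalence of the last two conditions in our Theorem 2 is a version of that duality, and we prove it only for completeness.

\section{The Random Utility Model and Allais}
Let $X$ be a separable metric space of alternatives. A menu is a finite non-empty subset of $X$. A random preference is a complete and transitive relation $\succsim$ on $X$ that depends on the state of some probability space, with each event $\{x\succsim y\}$ measurable. We regard two random preferences as the same if their restrictions to each menu have the same distribution.

\begin{definition}
The system of choice probabilities $P$ of a random preference assigns to each menu $A$ and each $B\subseteq A$ the probability $P_A(B)$ that $B$ is the set of best elements of $A$. We call the random preference a representation of $P$.\footnote{Recording the set of best elements, as in \citet{lin20}, avoids the need for a tie-breaking rule. When ties have probability zero, these are the usual choice probabilities.}
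\end{definition}

We use the following form of the observation of \citet{falmagne}, which we call the \textbf{contour principle}. Two random preferences have the same choice probabilities if and only if, for each $x$ and each countable $Y\subseteq X$, they give the same joint distribution to the comparisons of $x$ with the elements of $Y$. Indeed, for $x\in B$, $P_A(B)$ is the probability that $x$ is indifferent to each element of $B$ and better than each element of $A\setminus B$. Together with the empty event, these events are closed under intersection and generate all comparisons involving $x$.

The next example shows how much the contour principle leaves undetermined. Throughout the paper, $z$ is the function of period $2$ with $z(t)=|t|$ on $[-1,1]$.

\begin{example}[A Hidden Allais Paradox]
The prizes are $0$, $3000$, and $4000$. A lottery $x$ gives $3000$ with probability $x_M$ and $4000$ with probability $x_H$. In the first population, utility is $x_H+\theta x_M$ and $\theta$ is uniform on $[0.7,0.9]$. In the second population, $W$ is uniform on $[0,2]$,
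$$\gamma(s)=0.7+0.2\,z(W+5s/3),$$
and the utility $V(x)$ is the unique solution $s$ of $s=x_H+\gamma(s)x_M$. The two populations have the same choice probabilities on every menu. In the second, almost every agent violates independence in the common ratio experiment of \citet{kt}.
\end{example}

To verify the first assertion, note that $\gamma$ has slope $\pm1/3$. Hence $V$ is well defined, and the agent compares $x$ with any other lottery just as the expected utility type $\gamma(V(x))$ does. Let $Z=W+5V(x)/3$, taken modulo $2$. Solving for $W$ gives $dW/dZ=1-x_Mz'(Z)/3$. The density of $Z$ is therefore $(1-x_M/3)/2$ where $z$ rises and $(1+x_M/3)/2$ where $z$ falls. These add to one, so $\gamma(V(x))$ is uniform on $[0.7,0.9]$ and the contour principle applies.

For the second assertion, the agent prefers $3000$ for sure to an $80\%$ chance of $4000$ when $\gamma(0.8)>0.8$. She prefers a $25\%$ chance of $3000$ to a $20\%$ chance of $4000$ when $\gamma(0.2)>0.8$. Independence requires the two answers to agree. Since $\gamma(0.2)+\gamma(0.8)=1.6$, they almost never do.

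No two preferences in the first population branch. What the example uses is that an indifference curve of one type does not cross a slightly higher indifference curve of a nearby type. We now define the class of models in which we study this effect.

A \textbf{model} consists of a closed set of types $\Theta\subseteq\R^k$ and a continuous utility function $u:X\times\Theta\to\R$. A Borel probability measure $\mu$ on $\Theta$ induces a random preference, and we write $P^\mu$ for its choice probabilities. Let
$$L(\theta,s)=\{x\mid u(x,\theta)<s\},\qquad \bar L(\theta,s)=\{x\mid u(x,\theta)\le s\}.$$
We write $(\theta,s)\sqsubseteq(\theta',s')$ if $L(\theta,s)\subseteq L(\theta',s')$.

\begin{definition}
A model is regular if its preferences have a continuous utility function $u$, with values in the closure of an open interval $I$, that satisfies the following for some $\sigma$-finite Borel measure $m$ on $X$ with full support.
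\begin{enumerate}
\item[(R1)] For $s\in I$, $\bar L(\theta,s)$ is the closure of $L(\theta,s)$, and $L(\theta,s)$ is the interior of $\bar L(\theta,s)$.
\item[(R2)] Each $u(\cdot,\theta)$ maps $m$ to Lebesgue measure on $I$. If $s,s'\in I$ and $(\theta,s)\sqsubseteq(\theta',s')$, then $m(L(\theta',s')\setminus L(\theta,s))=s'-s$.
\item[(R3)] For each compact interval $J\subseteq I$ there are $c,C>0$ such that, for all $\theta,\theta'\in\Theta$ and all $s\le s'$ in $J$,
$$|\theta-\theta'|\le c(s'-s)\ \Rightarrow\ (\theta,s)\sqsubseteq(\theta',s')\ \Rightarrow\ |\theta-\theta'|\le C(s'-s).$$
\end{enumerate}
\end{definition}

Condition (R1) rules out local maxima and minima at intermediate levels of utility. Condition (R2) is a normalization which measures utility by the size of the lower contour set. The substance is in (R3). Two types have nested contour sets at nearby levels when they are close, and only when they are close. In particular, distinct types share no contour set at a level in $I$, so a regular model has no branching.

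\begin{proposition}
The following models are regular.
\begin{enumerate}
\item \emph{Linear utility.} The set $X\subseteq\R^d$, $d\ge2$, is compact and convex with non-empty interior, $\Theta$ is the unit sphere, and utility is $\theta\cdot x$.
\item \emph{Quasi-linear utility.} Here $X=\{1,\dots,n\}\times\R$, $\Theta=\{\theta\in\R^n\mid\sum_j\theta_j=0\}$, and the utility of good $j$ with money $y$ is $\theta_j+y$.
\item \emph{Almost every smooth monotone utility.} Let $X=[0,1]^d$ with $d\ge 2$, let $\Theta\subseteq\R^k$ be compact, and let $v$ be smooth near $X\times\Theta$ with strictly positive partial derivatives in $x$. Then
$$v(x,\theta)+a_0(x_1)+\textstyle\sum_{i=1}^k\theta_ia_i(x_1)$$
defines a regular model for Lebesgue almost every sufficiently small tuple $(a_0,\dots,a_k)$ of polynomials of degree at most $d+2k+1$.
\end{enumerate}
\end{proposition}

When $X$ is a simplex of lotteries, the first case is random expected utility. The second case is the additive random utility model of discrete choice, with money equal to income less price.

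\section{Characterizing the Identified Set and Uniqueness}
Fix a regular model, with $u$ and $I$ as in the definition, and a distribution of types $\mu$. We begin with the counterpart of a path in the flow diagram of \citet{fiorini}.

\begin{definition}
A path is a function $\gamma:I\to\Theta$ such that $(\gamma(s),s)\sqsubseteq(\gamma(s'),s')$ whenever $s\le s'$. Its preference is the one represented by
$$V_\gamma(x)=\sup\{s\in I\mid u(x,\gamma(s))>s\},$$
where the supremum of the empty set is $\inf I$.
\end{definition}

An agent with path $\gamma$ has, at level $s$, the contour set of type $\gamma(s)$. Her preference belongs to the model if and only if her path is constant.\footnote{If $\gamma\equiv\theta$, then $V_\gamma=u(\cdot,\theta)$. Conversely, suppose $V_\gamma$ represents the preference of $\theta$. By Lemma 1 in the appendix, $V_\gamma$ takes a dense set of values $s\in I$, and at each of them $\bar L(\gamma(s),s)$ is a contour set of $\theta$. Conditions (R2) and (R3) then give $\gamma(s)=\theta$.} By (R3), all paths are Lipschitz on each compact subinterval of $I$, with a common constant. They are therefore differentiable almost everywhere.

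\begin{definition}
A random path $\gamma$ is stationary if $\gamma(s)$ has distribution $\mu$ for every $s\in I$. It is driftless if $\E[\gamma'(s)\mid\gamma(s)]=0$ for almost every $s\in I$.
\end{definition}

\begin{theorem}
Suppose that the model is regular. The representations of $P^\mu$ are exactly the preferences of the stationary and driftless random paths. Two such random paths give the same representation if and only if they have the same distribution.
\end{theorem}

To see why every representation has this form, start from the contour principle. It forces each contour set of each agent to be a contour set of some type. Transitivity makes an agent's contour sets nested, and (R3) strings them into a path. Averaging over alternatives then gives stationarity. The condition on drift arises because we observe contour sets through given alternatives, rather than at given levels of utility. The level at which a path reaches an alternative depends on the direction in which the path moves. Any net movement would therefore distort the distribution of types seen at some menu.

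Theorem 1 shows that the data do verify part of the theory. For lotteries, they force every agent to have linear indifference curves, as in \citet{dekel}. What remains in doubt is whether these curves are parallel. Our next definition captures when $\mu$ leaves room for them to turn.

\begin{definition}
An arc is a non-constant Lipschitz function $\alpha:[0,1]\to\Theta$. A Borel measure $\eta$ on arcs, with the uniform metric, fits under $\mu$ if, for every Borel set $E\subseteq\Theta$,
$$\int\!\int_0^1\mathbf 1\{\alpha(t)\in E\}\,dt\,d\eta(\alpha)\le\mu(E).$$
We call the left side the occupation measure of $\eta$ and write $|\eta|$ for its total mass.
\end{definition}

\begin{theorem}
Suppose that the model is regular. The following are equivalent.
\begin{enumerate}
\item $P^\mu$ has a unique representation.
\item $P^\mu$ has a unique representation by continuous preferences.
\item No nonzero measure on arcs fits under $\mu$.
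\item For every $\varepsilon>0$ there is a Borel function $w:\Theta\to[0,\infty]$ with $\int w\,d\mu\le\varepsilon$ whose integral with respect to arc length is at least one along every arc of diameter at least $\varepsilon$.
\end{enumerate}
\end{theorem}

If a second representation exists, then its non-constant paths supply arcs, and stationarity makes these arcs fit under $\mu$. Conversely, suppose that some arcs fit under $\mu$. We remove the mass they occupy and replace it with agents who slide slowly back and forth along them, starting from random points. This is the construction in Example 1. As many agents move in each direction, so the data do not change.

Condition (4) gives a way to certify uniqueness. Think of $w$ as a toll. The representation is unique when one can make every long trip through the type space expensive while charging almost nothing to the average type. Since conditions (3) and (4) do not mention $u$, the same test applies to risk attitudes, to valuations of goods, and to the coefficients of any other regular model. In several cases the test is immediate.

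\begin{corollary}
Suppose that the model is regular.
\begin{enumerate}
\item If $\mu$ is concentrated on a countable set, then $P^\mu$ has a unique representation.
\item Let $S\subseteq\Theta$ be closed. Then $P^\mu$ has a unique representation for every $\mu$ concentrated on $S$ if and only if $S$ contains no arc.
\item Let $\mu$ be concentrated on a bi-Lipschitz copy of a closed interval, which we identify with the interval. Then $P^\mu$ has multiple representations if and only if $\mu$ dominates a positive multiple of Lebesgue measure on some non-empty open subinterval.
\end{enumerate}
\end{corollary}

For three ranked prizes, the last condition can be read from binary menus. Let $F(p)$ be the probability that a $p$ chance of the best prize, with the worst prize otherwise, is weakly preferred to the middle prize. Data generated by random expected utility force almost every agent to maximize expected utility if and only if there is no interval on which the difference quotients of $F$ are bounded away from zero.

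\begin{example}[Uniqueness and Null Sets]
In the setting of Example 1, let $r_1,r_2,\dots$ list the rationals in $[0.7,0.9]$, and let $\theta$ have density on this interval proportional to
$$\Big(1+\sum_n2^{-n}|\theta-r_n|^{-1/2}\Big)^{-1}.$$
The series is integrable, so the density is positive almost everywhere. The density also tends to zero at each rational. By Corollary 1, the representation is unique.
\end{example}

The distributions in Examples 1 and 2 have the same null sets. On every finite set of lotteries they therefore have the same supported paths in the sense of \citet{turansick}. One is identified and the other is not, so no condition on supported paths can characterize uniqueness on a continuum.

We now turn to the extent of non-uniqueness. Let $\sigma(\mu)$ be the supremum, over all representations of $P^\mu$, of the probability that the path is not constant. This is the largest share of agents who can violate the model. Every smaller share is obtained by mixing with the original population. Call an arc \textbf{restless} if it is constant on no subinterval of $[0,1]$. Let $\overline\lambda(\mu)$ be the supremum of $|\eta|$ over measures on arcs that fit under $\mu$, and let $\underline\lambda(\mu)$ be the same supremum over measures on restless arcs.

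\begin{theorem}
Suppose that the model is regular. Then $\underline\lambda(\mu)\le\sigma(\mu)\le\overline\lambda(\mu)$. Moreover, the following hold.
\begin{enumerate}
\item In the quasi-linear model, $\sigma(\mu)=\overline\lambda(\mu)$ for every $\mu$.
\item If $\mu$ is atomless and one-dimensional as in Corollary 1(3), then $\sigma(\mu)=\mu(G)$. Here $G$ is the union of the open intervals on which $\mu$ dominates a positive multiple of Lebesgue measure.
\item Suppose $\mu$ has a lower semicontinuous density with respect to surface measure on a $C^1$ submanifold of $\R^k$ that lies in $\Theta$ and has positive dimension. Then $P^\mu$ has a representation by continuous preferences that almost surely lie outside the model.
\end{enumerate}
\end{theorem}

The last case covers logit and non-degenerate probit. It also covers mixed logit, since a mixture of continuous densities is lower semicontinuous by Fatou's lemma. In each of these models, no amount of data on choice probabilities can establish that a positive share of consumers is free of income effects. In the same way, the conclusion of the example of \citet{lin20} holds for every continuous density and any number of prizes from three up.

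\section{Discussion}
On a finite domain, a second representation is built by exchanging parts of two preferences at a common contour set. In a regular model there are no common contour sets, and a second representation is built by sliding through a continuum of types. Theorem 2 says that sliding is possible exactly when the distribution of types has room for it. Discrete heterogeneity leaves no room, and smooth heterogeneity leaves room for everyone. When a model with smooth heterogeneity predicts how one agent's choices are related across menus, that prediction can depend entirely on the functional form, as it does in Example 1.

Theorem 1 also shows how to restore uniqueness with less than the full model. Consider three ranked prizes, and suppose we assume only the fanning out hypothesis of \citet{machina}: each agent's indifference curves become weakly steeper as she becomes better off. For $s<s'$, the slope at level $s$ is then at most the slope at level $s'$. By stationarity the two slopes have the same distribution, so they are almost surely equal. Under this hypothesis, data generated by random expected utility force individual expected utility for every $\mu$. The argument applies in any regular model in which each coordinate of the path is assumed to be monotone, in a direction common to all agents. A common direction thus plays a role like that of the exogenous order in \citet{abl}.

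Three questions remain. First, outside the cases listed in Theorem 3, we have only bounded $\sigma(\mu)$. Second, our results do not cover models such as weighted utility in which distinct types share contour sets, so that branching and sliding can both occur. We do not know whether these two together account for all non-uniqueness there. Third, we have not treated infinite-dimensional type spaces, such as those that arise in dynamic choice \citep{fis}.

\appendix
\section{Omitted Proofs}
We use two consequences of (R1) without further comment. For levels in $I$, the relation $(\theta,s)\sqsubseteq(\theta',s')$ is equivalent to $\bar L(\theta,s)\subseteq\bar L(\theta',s')$. It is also equivalent to there being no $x$ with $u(x,\theta)<s$ and $u(x,\theta')>s'$, so it is a closed relation on $\Theta\times I$. By (R2), it implies $s\le s'$.

We write $V$ for $V_\gamma$. For a menu $A$, let $V(A)=\max_{x\in A}V(x)$ and $u(A,\theta)=\max_{x\in A}u(x,\theta)$. When $\theta$ appears as a random variable, its distribution is $\mu$.

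\begin{lemma}
Let $\gamma$ be a path. Then $\{V\le s\}=\bar L(\gamma(s),s)$ for every $s\in I$, and $m\{s<V\le s'\}=s'-s$ for all $s<s'$ in $I$. If the set $\{s\in I\mid u(x,\gamma(s))=s\}$ has empty interior, then
\begin{equation}\label{sign}
\sign\big(u(x,\gamma(s))-s\big)=\sign\big(V(x)-s\big)\quad\text{for all }s\in I.
\end{equation}
If $\gamma$ is a stationary random path, then \eqref{sign} holds almost surely for each $x$.
\end{lemma}

\begin{proof}
Let $g(s)=u(x,\gamma(s))-s$, a continuous function. For $s<s'$, nestedness shows that $g(s)\le0$ implies $g(s')\le0$ and that $g(s)<0$ implies $g(s')<0$. Thus $\{g>0\}$, $\{g=0\}$, and $\{g<0\}$ are consecutive intervals, possibly empty, and the first is open. It follows that $V(x)>s$ if and only if $g(s)>0$. This is the first assertion. The second follows from (R2), under which indifference sets are $m$-null. If $\{g=0\}$ has empty interior, then it has at most one point, which gives \eqref{sign}. Finally, $\mu\{\theta\mid u(x,\theta)=s\}=0$ for all but countably many $s$. Under stationarity, Fubini's theorem shows that $\{g=0\}$ almost surely has length zero.
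\end{proof}

\subsection{Proof of Theorem 1}
Both directions use one identity. Fix a path, a menu $A$, and $a<b$ in $I$. Let $T$ be the point of $[a,b]$ nearest to $V(A)$. By Lemma 1, a level $s\in(a,b)$ satisfies $s\ge T$ if and only if $u(A,\gamma(s))\le s$. Hence, for every bounded $C^1$ function $\varphi$ on $\R^k$ with bounded gradient,
\begin{equation}\label{stop}
\varphi(\gamma(b))-\varphi(\gamma(T))=\int_a^b\mathbf 1\{u(A,\gamma(s))\le s\}\,\nabla\varphi(\gamma(s))\cdot\gamma'(s)\,ds.
\end{equation}

Suppose first that $\gamma$ is stationary and driftless. The right side of \eqref{stop} has expectation zero, so $\gamma(T)$ has distribution $\mu$. By \eqref{sign}, the events $\{a<V(A)<b\}$ and $\{a<u(A,\gamma(T))<b\}$ almost surely coincide. On this event, $V$ and $u(\cdot,\gamma(T))$ almost surely have the same best elements in $A$. Letting $[a,b]$ increase to $I$, we get
$$\Pr\big(\arg\max_AV=B,\ V(A)\in I\big)=\Pr\big(\arg\max_Au(\cdot,\theta)=B,\ u(A,\theta)\in I\big).$$
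It remains to treat the ends of $I$. By Lemma 1 and stationarity, $\{x\in A\mid V(x)>b\}$ has the same distribution as $\{x\in A\mid u(x,\theta)>b\}$. Letting $b$ increase, the sets of elements of $A$ with utility $\sup I$ have the same distribution in the two populations. When such a set is non-empty, it is the set of best elements. Similarly, $V(A)=\inf I$ and $u(A,\theta)=\inf I$ have the same probability, and on these events all of $A$ is best. Thus $V$ represents $P^\mu$.

Now let $\succsim$ be any representation of $P^\mu$. Call $x$ \emph{good} if $u(x,\theta)\in I$ for $\mu$-almost every $\theta$. By (R2) and Fubini's theorem, $m$-almost every $x$ is good. Since $m$ has full support, we can fix a countable dense set $D$ of good points. Define
$$\Psi:\Theta\times I\to2^D,\qquad\Psi(\theta,s)=D\cap\bar L(\theta,s).$$
By (R1), the closure of $\Psi(\theta,s)$ is $\bar L(\theta,s)$. Therefore $\Psi(\theta,s)\subseteq\Psi(\theta',s')$ if and only if $(\theta,s)\sqsubseteq(\theta',s')$. By (R2) and (R3), the Borel map $\Psi$ is injective. The Lusin--Souslin theorem states that an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse \citep[Corollary 15.2]{kechris}.

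We may therefore apply the contour principle as follows. For each good $x$, there is almost surely a unique pair $(\theta_x,s_x)$ with
$$\{y\in D\mid x\succsim y\}=\Psi(\theta_x,s_x),$$
and this pair is distributed as $(\theta,u(x,\theta))$. In particular, $u(x,\theta_x)=s_x$ almost surely. Also, for each $y\in D$ and each $x\in X$, almost surely
\begin{equation}\label{compare}
y\succsim x\iff u(x,\theta_y)\le s_y.
\end{equation}
This is because \eqref{compare} involves only the comparisons of $y$ with $D\cup\{x\}$ and has probability one in the model.

\begin{claim}
Almost surely, the set $S=\{s_x\mid x\in D\}$ is dense in $I$, and there is a unique path $\gamma$ with $\gamma(s_x)=\theta_x$ for all $x\in D$.
\end{claim}

\begin{proof}
By completeness and transitivity, any two of the pairs $(\theta_x,s_x)$ are comparable under $\sqsubseteq$. By (R3), the map $s_x\mapsto\theta_x$ is well defined and is Lipschitz on the part of $S$ in any compact subinterval of $I$. Since $\Theta$ is closed, it has a continuous extension $\gamma$ to the closure $\bar S$ of $S$ in $I$. The contour sets along $\gamma$ are nested because $\sqsubseteq$ is closed. So, for $x\in D$ and $s\in\bar S$, we have $u(x,\gamma(s))\le s$ if $s\ge s_x$, and $u(x,\gamma(s))\ge s$ if $s\le s_x$.

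Suppose that $(a,b)$ is a component of $I\setminus\bar S$. Consider the open set
$$\{x\mid u(x,\gamma(a))>a\text{ and }u(x,\gamma(b))<b\},$$
where we omit a condition if its endpoint is not in $I$. By (R2), this set has measure $b-a>0$, so it contains some $x\in D$. Then $a<s_x<b$, a contradiction.
\end{proof}

The path $\gamma$ is a measurable function of the restriction of $\succsim$ to $D$. Indeed, after enumerating $D$, $\gamma(s)$ is the limit of $\theta_{x_n}$, where $x_n$ is the first point with $|s_{x_n}-s|<1/n$. By Lemma 1, we can rewrite \eqref{compare}. For each $x\in X$, almost surely
\begin{equation}\label{cut}
y\succsim x\iff V(x)\le s_y\qquad\text{for all }y\in D.
\end{equation}

\begin{claim}
The random path $\gamma$ is stationary.
\end{claim}

\begin{proof}
Fix a good $x$. Almost surely, $(\theta_x,s_x)$ is comparable with every $(\theta_y,s_y)$, $y\in D$. Then (R3) and the density of $S$ give $\theta_x=\gamma(s_x)$. If $s_y>s_x$, then $y\succ x$, and if $s_y<s_x$, then $x\succ y$. So \eqref{cut} gives $V(x)=s_x$. We conclude that $(\gamma(V(x)),V(x))$ is distributed as $(\theta,u(x,\theta))$.

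Let $f\ge0$ be a Borel function on $\Theta\times I$, and read $f$ as zero at levels outside $I$. Lemma 1, Tonelli's theorem, and (R2) give
\begin{align*}
\E\int_If(\gamma(s),s)\,ds&=\int_X\E f\big(\gamma(V(x)),V(x)\big)\,dm(x)\\
&=\int_X\int_\Theta f(\theta,u(x,\theta))\,d\mu\,dm=\int_I\int_\Theta f(\theta,s)\,d\mu\,ds.
\end{align*}
Thus $\gamma(s)$ has distribution $\mu$ for almost every $s$. By continuity this holds for every $s$.
\end{proof}

\begin{claim}
The random path $\gamma$ is driftless.
\end{claim}

\begin{proof}
Fix a menu $A\subseteq D$, and let $x^*$ be its first best element in the enumeration of $D$. For each $x\in A$, both the event $\{x^*=x\}$ and the pair $(\theta_x,s_x)$ are functions of the comparisons of $x$ with $D$. By the contour principle, $(\theta_{x^*},s_{x^*})$ is distributed as $(\theta,u(A,\theta))$. By \eqref{cut} and the proof of Claim 2, this pair equals $(\gamma(V(A)),V(A))$.

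Fix $a<b$ in $I$ and define $T$ as before. For a Borel set $E\subseteq\Theta$,
\begin{align*}
\Pr(\gamma(T)\in E)={}&\Pr\big(\gamma(a)\in E,\ u(A,\gamma(a))\le a\big)\\
&+\Pr\big(\gamma(V(A))\in E,\ a<V(A)\le b\big)\\
&+\Pr\big(\gamma(b)\in E,\ u(A,\gamma(b))>b\big).
\end{align*}
The three terms are the $\mu$-measures of the parts of $E$ on which $u(A,\theta)$ is at most $a$, in $(a,b]$, and above $b$. So $\gamma(T)$ has distribution $\mu$, and both sides of \eqref{stop} have expectation zero. Take $\varphi(\theta)=n\arctan(\theta_i/n)$ for each coordinate $i$, and let $n\to\infty$. Since $\gamma'$ is uniformly bounded on $[a,b]$,
$$\E\int_a^b\mathbf 1\{A\subseteq\Psi(\gamma(s),s)\}\,\gamma'(s)\,ds=0.$$
The same holds for $A=\emptyset$, by comparing $\gamma(b)$ with $\gamma(a)$.

The sets $\{(\theta,s)\mid A\subseteq\Psi(\theta,s)\}$, with $A\subseteq D$ finite, are closed under intersection. They generate the Borel sets of $\Theta\times[a,b]$ because $\Psi$ has a Borel inverse. Hence
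$$\E\int_a^b\mathbf 1\{(\gamma(s),s)\in H\}\,\gamma'(s)\,ds=0$$
for every Borel set $H\subseteq\Theta\times[a,b]$. Applying this to products of intervals with the members of a countable generating algebra on $\Theta$ gives $\E[\gamma'(s)\mid\gamma(s)]=0$ for almost every $s$.
\end{proof}

By the first half of the proof, $V$ represents $P^\mu$. Fix $x,x'\in X$. By \eqref{cut} and the density of $S$, almost surely $V(x)>V(x')$ implies $x\succ x'$. These two events have the same probability, as both random preferences represent $P^\mu$. So they almost surely coincide. It follows that $V$ almost surely represents $\succsim$ on each menu.

Finally, suppose that $\succsim$ is the preference of a stationary and driftless random path $\tilde\gamma$. For $x\in D$, Lemma 1 shows that $V_{\tilde\gamma}(x)$ is distributed as $u(x,\theta)$, so it almost surely lies in $I$. The same lemma then gives $\theta_x=\tilde\gamma(s_x)$, and Claim 1 returns $\gamma=\tilde\gamma$. The distribution of $\tilde\gamma$ is therefore determined by the distribution of $\succsim$ on $D$. The converse is immediate. \qed

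\subsection{Proof of Theorem 2}
We start with the construction, in a form that also serves for Theorem 3.

\begin{lemma}
Suppose that $\eta\ne0$ fits under $\mu$. Then there is a stationary and driftless random path whose preference is always continuous and which is non-constant with positive probability. This probability equals $|\eta|$ if $\eta$ is concentrated on restless arcs or if the model is quasi-linear.
\end{lemma}

\begin{proof}
Write $I$ as a union of consecutive compact intervals $J_n$, $n\in\mathbb Z$, and let $c_n$ be the constant $c$ in (R3) for $J_n$. Let $h:I\to\R$ be continuous with slope $c_n/2$ on $J_n$. With probability $1-|\eta|$, let $\gamma$ be constant, with its value drawn from the normalized difference between $\mu$ and the occupation measure of $\eta$. With probability $|\eta|$, draw $\alpha$ from $\eta/|\eta|$, draw an independent $W$ uniformly from $[0,2]$, and set
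$$\gamma(s)=\alpha\big(z(W+h(s)/\Lambda_\alpha)\big),$$
where $\Lambda_\alpha>0$ is the Lipschitz constant of $\alpha$.

On $J_n$, the function $\gamma$ is Lipschitz with constant $c_n/2$. So it is a path, by (R3) and the transitivity of $\sqsubseteq$. For each $t$, the variable $z(W+t)$ is uniform on $[0,1]$, and $z'(W+t)$ is independent of it and equally likely to be $1$ or $-1$. Hence $\gamma$ is stationary and driftless.

For $s<s'$ in $J_n$, (R3) gives the stronger relation $(\gamma(s),s)\sqsubseteq(\gamma(s'),(s+s')/2)$. Thus $u(x,\gamma(s))=s$ implies $u(x,\gamma(s'))<s'$. By Lemma 1, \eqref{sign} holds for every $x$. The sets $\{V>s\}$ and $\{V<s\}$ are then open for all $s\in I$, so the preference is continuous.

Because $h$ is strictly increasing and $\alpha$ is continuous and non-constant, $\gamma$ is non-constant for a non-empty open set of values of $W$. If $\alpha$ is restless, this is so for every $W$. In the quasi-linear model, $I=\R$ and we can take every $c_n=1$ (see the proof of Proposition 1). Then $h$ is onto $\R$ and $\gamma$ traverses all of $\alpha$.
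\end{proof}

Condition (1) implies condition (2), since the preferences in the model are continuous. Condition (2) implies condition (3) by Lemma 2 and Theorem 1.

To see that (3) implies (1), take any representation and let $\gamma$ be its random path. For $a<b$ in $I$, let $\eta_{a,b}$ be the distribution of $t\mapsto\gamma(a+t(b-a))$, restricted to the event that this function is non-constant. By stationarity, $\eta_{a,b}$ fits under $\mu$. Under (3), each $\eta_{a,b}$ is zero. So $\gamma$ is almost surely constant, and its value has distribution $\mu$.

Next suppose that (4) holds and that $\eta$ fits under $\mu$. Let $\Gamma$ be the set of arcs with Lipschitz constant at most $\Lambda$ and diameter at least $\delta$. For $\varepsilon\le\delta$ and $w$ as in (4),
$$\eta(\Gamma)\le\Lambda\int\!\int_0^1w(\alpha(t))\,dt\,d\eta\le\Lambda\int w\,d\mu\le\Lambda\varepsilon.$$
So $\eta(\Gamma)=0$. Countably many such sets cover all arcs, which gives (3).

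Finally, suppose that (3) holds, and fix $\varepsilon>0$. For $n\ge1$, let $K_n=\{\theta\in\Theta\mid|\theta|\le n\}$. Let $\Gamma_n$ be the set of $n$-Lipschitz arcs in $K_n$ of diameter at least $\varepsilon$. It is compact by the Arzel\`a--Ascoli theorem. If it is empty, set $f_n=0$. Otherwise, the occupation measures of probability measures on $\Gamma_n$ form a convex and weak$^*$ compact set of measures on $K_n$. So do the non-negative measures on $K_n$ that are dominated by $2^n\varepsilon^{-2}\mu$. By (3), these two sets are disjoint. Separating them gives a continuous function $f$ on $K_n$ and a number $r$ with
$$\int_0^1f(\alpha(t))\,dt\ge r>2^n\varepsilon^{-2}\int_{K_n}f^+\,d\mu\qquad\text{for all }\alpha\in\Gamma_n.$$
In particular $r>0$. Set $f_n=f^+/r$ on $K_n$ and $f_n=0$ elsewhere, and let $w=\varepsilon^{-1}\sum_nf_n$. Then $\int w\,d\mu\le\varepsilon$. An arc of diameter at least $\varepsilon$ has length $\ell\ge\varepsilon$. When it is parametrized at constant speed, it belongs to some $\Gamma_n$. The integral of $w$ along it is therefore at least $\ell/\varepsilon\ge1$. \qed

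\subsection{Proof of Corollary 1}
Suppose that $\eta$ fits under $\mu$ and that $\mu(S)=1$. Then $\eta$-almost every arc lies in $S$ at almost every time. If $S$ is countable, the range of such an arc has zero length, since a Lipschitz function maps a null set of times to a set of zero length. This is impossible for a non-constant continuous function, which proves (1). If $S$ is closed, such an arc lies entirely in $S$. Conversely, if $S$ contains an arc, then a point mass on that arc fits under its own occupation measure. This proves (2).

For (3), suppose that $\mu$ dominates a multiple of Lebesgue measure on an interval. Then a small point mass on a linear arc in that interval fits under $\mu$. Conversely, suppose that $\eta$ fits under $\mu$. As above, almost every arc lies in the interval that carries $\mu$. A $\Lambda$-Lipschitz arc whose range contains an interval $Q$ spends time at least $\operatorname{Leb}(E)/\Lambda$ in each Borel set $E\subseteq Q$. We obtain the following statement.
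\begin{itemize}
\item[($*$)] If the arcs whose range contains $Q$ have positive $\eta$-measure, then $\mu$ dominates a positive multiple of Lebesgue measure on $Q$.
\end{itemize}
The range of every arc contains an interval with rational endpoints. So ($*$) applies to some $Q$ whenever $\eta\ne0$. \qed

\subsection{Proof of Theorem 3}
Lemma 2 gives $\sigma(\mu)\ge\underline\lambda(\mu)$. For any representation, the measures $\eta_{a,b}$ from the proof of Theorem 2 fit under $\mu$. As $[a,b]$ increases to $I$, their mass increases to the probability that the path is non-constant. So $\sigma(\mu)\le\overline\lambda(\mu)$. Part (1) now follows from Lemma 2.

For part (2), suppose that $\eta$ fits under $\mu$. Apply ($*$) to all intervals with rational endpoints. For $\eta$-almost every arc, the interior of its range lies in $G$, so its range lies in the closure of a component of $G$. These closures add only countably many points to $G$, and $\mu$ is atomless. Hence $\overline\lambda(\mu)\le\mu(G)$.

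In the other direction, write $G$ as a countable union of non-degenerate compact intervals with disjoint interiors. By compactness, $\mu$ dominates a positive multiple of Lebesgue measure on each of them. The quantile function of $\mu$ conditional on such an interval is therefore Lipschitz. It is strictly increasing because $\mu$ is atomless, so it is a restless arc. Weighting these arcs by the masses of their intervals shows that $\underline\lambda(\mu)\ge\mu(G)$.

For part (3), it is enough by Lemma 2 to write $\mu$ as the occupation measure of a measure on restless arcs. Let $j\ge1$ be the dimension of the manifold. By a partition of unity, $\mu$ is a countable sum of images of measures $g(y)\,dy$ under $C^1$ parametrizations $\chi$. Here each $g\ge0$ is integrable and lower semicontinuous on $\R^j$, with compact support in the domain of $\chi$.

On the interior of each closed dyadic cube of side $2^{-n}$, let $g_n$ equal the infimum of $g$ over that cube. By lower semicontinuity, $g_n$ increases to $g$ almost everywhere. Taking successive differences, $g$ is almost everywhere a countable sum of positive multiples of indicators of closed cubes contained in $\{g>0\}$. The uniform distribution on such a cube is a mixture of uniform distributions on parallel segments. On the cube, $\chi$ is Lipschitz and injective, so it maps these segments to restless arcs. Summing gives the required measure. \qed

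\subsection{Proof of Proposition 1}
For the quasi-linear model, take $I=\R$ and let $m$ be $1/n$ times Lebesgue measure on each of the $n$ lines. Condition (R1) is clear. We have $(\theta,s)\sqsubseteq(\theta',s')$ if and only if $\theta'_j-\theta_j\le s'-s$ for all $j$. Since the numbers $\theta_j'-\theta_j$ sum to zero, (R2) holds, and (R3) holds with $c=1$ and $C=2n$.

The other two cases follow from a common criterion. Call $t$ an intermediate level for $\theta$ if it lies strictly between the minimum and the maximum of $v(\cdot,\theta)$ on $X$. In that case, call $\{x\in\operatorname{int}X\mid v(x,\theta)=t\}$ a surface of $\theta$. For convex $X$ with non-empty interior, every surface is non-empty.

\begin{lemma}
Let $X\subseteq\R^d$ be compact and convex with non-empty interior, and let $\Theta$ be compact. Let $v$ be $C^1$ near $X\times\Theta$ with $\nabla_xv\ne0$, and suppose that every local extremum of each $v(\cdot,\theta)$ on $X$ is global. The model is regular if the following hold.
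\begin{enumerate}
\item[(i)] Distinct types have no common lower contour set at intermediate levels.
\item[(ii)] If $\xi$ is a limit of vectors $(\theta_n'-\theta_n)/|\theta_n'-\theta_n|$, where $\theta_n,\theta_n'\to\theta$ in $\Theta$, then $\xi\cdot\nabla_\theta v(\cdot,\theta)$ is constant on no surface of $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m$ be normalized Lebesgue measure on $X$. Let $O(\theta,t)=\{x\in X\mid v(x,\theta)<t\}$ and $F(\theta,t)=m(O(\theta,t))$. Cover $X\times\Theta$ by finitely many boxes, on each of which some partial derivative in $x$ is bounded away from zero. Fubini's theorem then shows that $F$ is Lipschitz in $t$, with a constant $M$ that does not depend on $\theta$. Also, $v$ is Lipschitz in $\theta$ with some constant $\Lambda>0$, so $F$ is continuous. Since $F(\theta,\cdot)$ is strictly increasing on the range of $v(\cdot,\theta)$, the function $u(x,\theta)=F(\theta,v(x,\theta))$ represents the same preferences. It satisfies (R1) and (R2) with $I=(0,1)$.

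Let $s=F(\theta,t)\le s'$ be in $I$, and let $\delta=|\theta-\theta'|$. Then
$$O(\theta,t)\subseteq O(\theta',t+\Lambda\delta)\subseteq O(\theta,t+2\Lambda\delta).$$
The middle set has measure at most $s+2M\Lambda\delta$. If this is at most $s'$, then the middle set lies in $L(\theta',s')$. This is the first implication in (R3).

For the second, fix a compact interval $J\subseteq I$ and consider the compact set $K=\{(\theta,t)\mid F(\theta,t)\in J\}$. By (R2), it is enough to find $\kappa>0$ such that
$$m\big(O(\theta,t)\,\triangle\,O(\theta',t')\big)\ge\kappa\big(|\theta-\theta'|+|t-t'|\big)\qquad\text{on }K\times K.$$
Suppose there is no such $\kappa$. Then there are convergent sequences $(\theta_n,t_n)\ne(\theta_n',t_n')$ in $K$ for which the left side is $o(\delta_n)$, where $\delta_n=|\theta_n-\theta_n'|+|t_n-t_n'|$. The two limiting contour sets differ by a null set, so they are equal by (R1). By (i), the sequences have a common limit $(\theta,t)$.

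Passing to a subsequence, we may assume that $(\theta_n'-\theta_n,t_n'-t_n)/\delta_n$ converges to some $(\xi,\tau)\ne0$. Let $f_n=v(\cdot,\theta_n)-t_n$ and $\tilde f_n=v(\cdot,\theta_n')-t_n'$. Uniformly on $X$,
$$(\tilde f_n-f_n)/\delta_n\to\psi=\xi\cdot\nabla_\theta v(\cdot,\theta)-\tau.$$
The function $\psi$ is nonzero at some point $x_0$ of the surface of $\theta$ at level $t$. This follows from (ii) if $\xi\ne0$ and is immediate if $\xi=0$.

Take a small and sufficiently thin cylinder in $X$, centered at $x_0$, with axis along $\nabla_xv(x_0,\theta)$. There are $\beta,\beta'>0$ such that, for large $n$, the following hold on the cylinder. We have $|\tilde f_n-f_n|\ge\beta\delta_n$. Both $f_n$ and $\tilde f_n$ have derivative in $(0,\beta']$ in the direction of the axis. Both are negative on one base and positive on the other. On each segment parallel to the axis, the zeros of $f_n$ and $\tilde f_n$ are then at least $\beta\delta_n/\beta'$ apart. The points between the two zeros belong to the symmetric difference. Its measure is therefore at least a positive constant times $\delta_n$, a contradiction.
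\end{proof}

For linear utility, (i) is clear. In (ii), $\xi$ is a unit vector orthogonal to $\theta$. So $\xi\cdot x$ is not constant on any relatively open part of a hyperplane orthogonal to $\theta$.

For the third case, let $N=d+2k+1$ and write $v_a$ for the perturbed utility. For small $a$, it has strictly positive partial derivatives in $x$, so only (i) and (ii) need to be checked. Let $\theta$ and $\theta'$ range over a small open neighborhood of $\Theta$, and let $x$ range over the interior of $X$. The vector field
$$\mathcal D_\theta=\partial_1-\frac{\partial_1v_a(\cdot,\theta)}{\partial_2v_a(\cdot,\theta)}\,\partial_2$$
is tangent to the surfaces of $\theta$. If (i) fails, then for some $\theta\ne\theta'$ the function $f=v_a(\cdot,\theta')-v_a(\cdot,\theta)$ is constant on a surface of $\theta$. At a point $x$ of that surface, the smooth map
$$\Phi(a,x,\theta,\theta')=\big(\mathcal D_\theta f(x),\dots,\mathcal D_\theta^Nf(x)\big)\in\R^N$$
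vanishes.

We claim that $\Phi$ is a submersion wherever $\theta\ne\theta'$. Given a polynomial $q$ of degree at most $N$, choose polynomials $b_0,\dots,b_k$ of degree at most $N$ with $\sum_{i\ge1}(\theta_i'-\theta_i)b_i=q$ and $b_0=-\sum_{i\ge1}\theta_ib_i$. Replacing $a$ by $a+b$ leaves $\mathcal D_\theta$ unchanged and adds $q(x_1)$ to $f$. It therefore adds $(q'(x_1),\dots,q^{(N)}(x_1))$ to $\Phi$, and this vector is arbitrary.

The zero set of $\Phi$ is thus a manifold of codimension $N$. The variables $(x,\theta,\theta')$ have only $N-1$ dimensions, so the projection of this manifold onto the space of tuples $a$ is null. The same argument handles (ii), with $\xi\in\R^k\setminus\{0\}$ in place of $\theta'-\theta$ and with $f=\xi\cdot\nabla_\theta v_a(\cdot,\theta)$. \qed

\begin{thebibliography}{99}

\bibitem[Ambrosio et al.(2015)]{ads}
Ambrosio, L., S. Di Marino, and G. Savar\'e (2015): ``On the duality between $p$-modulus and probability measures,'' \emph{Journal of the European Mathematical Society}, 17, 1817--1853.

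\bibitem[Apesteguia et al.(2017)]{abl}
Apesteguia, J., M. A. Ballester, and J. Lu (2017): ``Single-crossing random utility models,'' \emph{Econometrica}, 85, 661--674.

\bibitem[Barber\'a and Pattanaik(1986)]{bp}
Barber\'a, S. and P. K. Pattanaik (1986): ``Falmagne and the rationalizability of stochastic choices in terms of random orderings,'' \emph{Econometrica}, 54, 707--715.

\bibitem[Bhattacharya(2019)]{bhattacharya}
Bhattacharya, D. (2019): ``Integrability and identification in multinomial choice models,'' arXiv:1902.11017.

\bibitem[Block and Marschak(1960)]{bm}
Block, H. D. and J. Marschak (1960): ``Random orderings and stochastic theories of responses,'' in \emph{Contributions to Probability and Statistics}, Stanford University Press, 97--132.

\bibitem[Caradonna and Turansick(2024)]{ct}
Caradonna, P. and C. Turansick (2024): ``Identifying restrictions on the random utility model,'' working paper.

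\bibitem[Dekel(1986)]{dekel}
Dekel, E. (1986): ``An axiomatic characterization of preferences under uncertainty: Weakening the independence axiom,'' \emph{Journal of Economic Theory}, 40, 304--318.

\bibitem[Falmagne(1978)]{falmagne}
Falmagne, J.-C. (1978): ``A representation theorem for finite random scale systems,'' \emph{Journal of Mathematical Psychology}, 18, 52--72.

\bibitem[Fiorini(2004)]{fiorini}
Fiorini, S. (2004): ``A short proof of a theorem of Falmagne,'' \emph{Journal of Mathematical Psychology}, 48, 80--82.

\bibitem[Fishburn(1998)]{fishburn}
Fishburn, P. C. (1998): ``Stochastic utility,'' in \emph{Handbook of Utility Theory}, vol. 1, Kluwer, 273--319.

\bibitem[Frick et al.(2019)]{fis}
Frick, M., R. Iijima, and T. Strzalecki (2019): ``Dynamic random utility,'' \emph{Econometrica}, 87, 1941--2002.

\bibitem[Gul and Pesendorfer(2006)]{gp}
Gul, F. and W. Pesendorfer (2006): ``Random expected utility,'' \emph{Econometrica}, 74, 121--146.

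\bibitem[Honzlov\'a Exnerov\'a et al.(2019)]{hkmm}
Honzlov\'a Exnerov\'a, V., O. F. K. Kalenda, J. Mal\'y, and O. Martio (2019): ``Plans on measures and AM-modulus,'' arXiv:1904.04527.

\bibitem[Ichimura and Thompson(1998)]{it}
Ichimura, H. and T. S. Thompson (1998): ``Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution,'' \emph{Journal of Econometrics}, 86, 269--295.

\bibitem[Kahneman and Tversky(1979)]{kt}
Kahneman, D. and A. Tversky (1979): ``Prospect theory: An analysis of decision under risk,'' \emph{Econometrica}, 47, 263--291.

\bibitem[Kechris(1995)]{kechris}
Kechris, A. S. (1995): \emph{Classical Descriptive Set Theory}, Springer.

\bibitem[Lin(2020)]{lin20}
Lin, Y.-H. (2020): ``Random non-expected utility: Non-uniqueness,'' arXiv:2009.04173.

\bibitem[Lin(2026)]{lin26}
Lin, Y.-H. (2026): ``On the (non-)uniqueness of random non-expected utility,'' arXiv:2607.15790.

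\bibitem[Machina(1982)]{machina}
Machina, M. J. (1982): ``\,`Expected utility' analysis without the independence axiom,'' \emph{Econometrica}, 50, 277--323.

\bibitem[McFadden(1981)]{mcfadden}
McFadden, D. (1981): ``Econometric models of probabilistic choice,'' in \emph{Structural Analysis of Discrete Data with Econometric Applications}, MIT Press, 198--272.

\bibitem[Smirnov(1994)]{smirnov}
Smirnov, S. K. (1994): ``Decomposition of solenoidal vector charges into elementary solenoids and the structure of normal one-dimensional currents,'' \emph{St. Petersburg Mathematical Journal}, 5, 841--867.

\bibitem[Suleymanov(2024)]{suleymanov}
Suleymanov, E. (2024): ``Branching-independent random utility model,'' \emph{Journal of Economic Theory}, 220.

\bibitem[Turansick(2022)]{turansick}
Turansick, C. (2022): ``Identification in the random utility model,'' \emph{Journal of Economic Theory}, 203, 105489.

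\bibitem[Yang and Kopylov(2023)]{yk}
Yang, E. and I. Kopylov (2023): ``Random quasi-linear utility,'' \emph{Journal of Economic Theory}, 209.

\end{thebibliography}

\end{document}
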